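# SPURIOUS CHARGE OF EDGE ELEMENT SOLUTIONS IN THE OPTIMAL CONTROL OF THE STATIONARY MAXWELL SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defect of an edge element field in the Gauss law is a measure, its spurious charge. We determine the size of this charge for the lowest-order optimal control method of Yousept and Zou. The domain is a Lipschitz polyhedron with connected boundary, and the scalar permittivity is Lipschitz on each cell of a polyhedral partition. On shape-regular meshes, which need not resolve the interfaces, the charge is $O(h)$ in the Kantorovich–Rubinstein norm, however strong the singularities are. On quasi-uniform meshes its total variation is bounded. If these meshes also resolve the interfaces and the regularization parameter tends to zero, then the total variation and $h^{-1}$ times the Kantorovich–Rubinstein norm are both asymptotically comparable to a weighted $L^1$ norm of the symmetric gradient of the exact field. The comparison constants depend only on the mesh regularity. In contrast, for each $s\in(1/2,1)$ there is a checkerboard medium in which the $H^{-s}$ norm of the charge diverges.

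**Key words.** Maxwell equations, Gauss law, edge elements, spurious charge, bounded variation, optimal control

**AMS subject classifications.** 65N30, 65N15, 78M10, 78M50

## 1. Introduction.

We study how well the Gauss law is satisfied by edge element approximations of the problem

$$\text{(P)}\qquad \min\ \frac12\int_\Omega\epsilon|E-E_d|^2\,dx+\frac\kappa2\int_\Omega\epsilon|u|^2\,dx,$$

under the constraints

$$\operatorname{curl}(\mu^{-1}\operatorname{curl}E)=\epsilon u,\quad \operatorname{div}(\epsilon E)=\rho,\quad \operatorname{div}(\epsilon u)=0\ \text{ in }\Omega,\qquad E\times n=0\ \text{ on }\Gamma. \tag{1}$$

Here $\Omega$ is a Lipschitz polyhedron with connected boundary $\Gamma$, and $\epsilon$ is scalar and piecewise Lipschitz on a polyhedral partition (Assumption 2.1).

Building on [9, 11], Yousept and Zou [21] replace both divergence constraints by a zero-order term of size $\gamma>0$ and discretize with lowest-order edge elements. Their discrete control, state, and adjoint state satisfy the Gauss laws when these are tested with continuous piecewise linear functions. Let $z_h$ be one of the three fields, and let $g$ be its prescribed charge density: $\rho$ for the state and $0$ otherwise. The remaining defect is

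$$Q_h:=\operatorname{div}(\epsilon z_h)-g. \tag{2}$$

For $\epsilon\in W^{1,\infty}(\Omega)$ and quasi-uniform meshes, [21, Theorem 4.7] gives

$$\|Q_h\|_{H^{-s}(\Omega)}\le c\,h^{s+\delta-1},\qquad s\in(1/2,1], \tag{3}$$

where $\delta\in(1/2,1]$ is the regularity exponent of $\Omega$.

The defect $Q_h$ is in fact a finite measure. It is charge created by the discretization, in particular on the faces of the mesh. We ask: *how much spurious charge is there, and how far must it be moved in order to cancel?* The first quantity is the total variation $|Q_h|(\Omega)$. The second is measured by the Kantorovich–Rubinstein norm

$$\|Q_h\|_{\rm KR}:=\sup\Big\{\int_\Omega\psi\,dQ_h\ \Big|\ \psi\in W^{1,\infty}(\Omega),\ \psi|_\Gamma=0,\ |\nabla\psi|\le1\Big\}. \tag{4}$$

This is the least cost of transporting the positive charge onto the negative charge, with $\Gamma$ as a reservoir.

Estimate (3) originates with Ciarlet, Wu, and Zou [9], who also admit discontinuous coefficients under regularity hypotheses. For general piecewise smooth media the fields belong only to $H^\alpha(\Omega)$, where $\alpha>0$ may be arbitrarily small [6, 15, 16]. Error estimates of order $h^\alpha$ are proved in [8, 12]. Discrete Sobolev inequalities and translation estimates for edge elements can be found in [7, 13], and the electric Gauss law is recovered in the limit for a time-dependent control problem in [3].

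The usual tool for discretely divergence-free fields is the Hodge mapping [13, 14], which compares them globally with exactly divergence-free fields. It yields $\|Q_h\|_{\rm KR}=O(h^\alpha)$ and, on quasi-uniform meshes, $|Q_h|(\Omega)=O(h^{\alpha-1})$. These are the correct orders under full regularity, for example on convex domains with Lipschitz $\epsilon$. We are not aware of earlier estimates in which the orders are independent of the singularities.

We prove three main results.

First, $\|Q_h\|_{\rm KR}\le ch$ on all shape-regular meshes, and $|Q_h|(\Omega)\le c$ on all quasi-uniform meshes (Theorem 4.4 and Corollary 4.10). The meshes need not resolve the interfaces, and $c$ is independent of $\gamma$. Both bounds follow from a first-order $L^1$ translation estimate for every edge element field that satisfies a discrete Gauss law (Theorem 4.3). They cannot be read off from the field error, which can be at least $ch^{2\lambda}$ in $L^1$ with $\lambda>0$ arbitrarily small (Proposition 5.1).

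Second, on quasi-uniform meshes that resolve the interfaces, the flux of $\epsilon z_h$ out of every Lipschitz subdomain converges to the enclosed charge (Corollary 4.5). This integral form of the Gauss law involves indicator functions, which are not admissible test functions in (3).

Third, suppose that on such meshes $z_h\to z$ in $H(\operatorname{curl})$, as is the case when $\gamma\to0$. Then both $|Q_h|(\Omega)$ and $h^{-1}\|Q_h\|_{\rm KR}$ are asymptotically comparable to

$$I(z):=\int_\Omega\epsilon\,|\nabla^{\rm s}z|_1\,dx. \tag{5}$$

Here $\nabla^{\rm s}z$ is the symmetric part of the gradient, taken in each material, and $|A|_1$ is the sum of the absolute eigenvalues of $A$. The comparison constants depend only on the mesh regularity, and not on the domain or the materials (Theorem 4.8). For Kuhn meshes and piecewise constant $\epsilon$ we find the limit of $|Q_h|(\Omega)$ exactly (Theorem 4.9).

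Our strategy is to use a separate comparison field on each ball of a Whitney covering that avoids the edges of the partition. The local estimate combines the cutoff and superapproximation technique of Nitsche and Schatz [17] (see also [10]) with a theorem of Veeser [19]. The local contributions are summable in $L^1$ because edges have codimension two. The principle that local residuals do not see pollution errors is familiar from a posteriori analysis [5]. The norm $|\cdot|_1$ arises through the same rank-one argument as in the Hessian–Schatten variation of piecewise linear functions [1, 4].

The norm (4) is weaker than that of $H^{-1}(\Omega)$, so our first-order estimate does not contain (3). Some change of norm is unavoidable, however. In a checkerboard medium the $H^{-1}$ rate can be arbitrarily small, and the $H^{-s}$ norm can diverge for any given $s\in(1/2,1)$ (Proposition 5.1).

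Section 2 fixes the setting. Section 3 collects geometric and regularity facts, section 4 contains the main results, and section 5 works out two examples.

## 2. Preliminaries.

We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. We set $\|v\|_\epsilon^2=(\epsilon v,v)$. Functions on $\Omega$ are extended by zero. As in [21],
$$V=\{y\in H_0(\operatorname{curl})\mid\operatorname{div}(\epsilon y)\in L^2(\Omega)\}.$$
For functions of bounded variation we refer to [2].

**ASSUMPTION 2.1.** *The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron with connected boundary $\Gamma$, partitioned into finitely many Lipschitz polyhedra $\Omega_i$. The scalar function $\epsilon$ satisfies $0<\underline\epsilon\le\epsilon\le\overline\epsilon$ and is Lipschitz with constant $L$ on each $\Omega_i$. Moreover, $\mu\in L^\infty(\Omega)$ has a positive lower bound, $\kappa>0$, $E_d\in L^2(\Omega)^3$, and $\operatorname{div}(\epsilon E_d)=\rho\in L^2(\Omega)$.*

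Put $\Sigma=\bigcup_i\partial\Omega_i$ and $\Omega'=\Omega\setminus\Sigma$. Gradients of $\epsilon$ and of fields in $V$ are taken piecewise, away from $\Sigma$.

Let $\{\mathcal T_h\}$ be conforming tetrahedral meshes of $\Omega$, with maximal element diameter $h$ and shape-regularity constant $\varrho$. They are *quasi-uniform* if $h\le\vartheta h_T$ for all elements $T$. They are *fitted* if each element lies in one $\overline\Omega_i$. These two properties are assumed only where stated.

Generic constants $c$ may depend on $\Omega$, the partition, $\epsilon$, $\mu$, $\kappa$, and the mesh constants, but not on $h$ or $\gamma$. Generic constants $c_*$ depend only on $\varrho$ and $\vartheta$.

Let $\widetilde{\mathcal{ND}}_h\subset H(\operatorname{curl})$ consist of the fields that equal a rigid motion $a_T+b_T\times x$ on each element. Set $\mathcal{ND}_h=\widetilde{\mathcal{ND}}_h\cap H_0(\operatorname{curl})$, and let $\Theta_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions. For $g\in L^2(\Omega)$, define

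$$Z_h(g)=\{z_h\in\mathcal{ND}_h\mid(\epsilon z_h,\nabla\psi_h)+(g,\psi_h)=0\quad\forall\psi_h\in\Theta_h\}.$$

For $z_h\in Z_h(g)$ we use the notation (2) and

$$M:=\|\operatorname{curl}z_h\|+\|g\|.$$

The jump of $v_h\in\widetilde{\mathcal{ND}}_h$ across an interior face $F$, taken in the direction of its unit normal $n_F$, equals $j_Fn_F$ for an affine function $j_F$. The elementwise gradient $\nabla_hv_h$ is skew-symmetric, and $|\nabla_hv_h|\le|\operatorname{curl}v_h|$. Hence the distributional derivatives in $\Omega$ are

$$Dv_h=\nabla_hv_h\,dx+\sum_Fj_F\,n_F\otimes n_F\,\mathcal H^2|_F,\qquad \operatorname{div}v_h=\sum_Fj_F\,\mathcal H^2|_F. \tag{6}$$

Let $\mathcal I_h$ denote nodal interpolation and $\Pi_h$ the elementwise mean. The stars of a mesh of a Lipschitz polyhedron are face-connected, so Veeser's theorem [19] gives

$$\inf_{\phi_h\in\Theta_h}\|\nabla(\phi-\phi_h)\|\le c\,\|(1-\Pi_h)\nabla\phi\|\qquad\forall\phi\in H_0^1(\Omega), \tag{7}$$

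with $c$ depending only on $\varrho$. On quasi-uniform meshes we also use the trace inequality

$$\|v\|_{L^1(\partial T)}\le c_*\int_T\big(h^{-1}|v|+|\nabla v|\big)\,dx\qquad\forall v\in W^{1,1}(T). \tag{8}$$

We now recall the method of [21]. Let $\chi_h\in\Theta_h$ be determined by $\nabla\chi_h\in Z_h(\rho)$, and set
$$a_\gamma(v,w)=(\mu^{-1}\operatorname{curl}v,\operatorname{curl}w)+\gamma(\epsilon v,w).$$
The discrete optimal triple $(\bar u_h,\bar E_h,\bar p_h)\in\mathcal{ND}_h^3$ is characterized by $\bar p_h=-\kappa\bar u_h$ and

$$a_\gamma(\bar E_h-\nabla\chi_h,v_h)=(\epsilon\bar u_h,v_h),\quad a_\gamma(\bar p_h,v_h)=(\epsilon(\bar E_h-E_d),v_h)\qquad\forall v_h\in\mathcal{ND}_h. \tag{9}$$

**LEMMA 2.2** (cf. [21]). *For every $\gamma>0$, we have $\bar u_h,\bar p_h\in Z_h(0)$ and $\bar E_h\in Z_h(\rho)$. The $L^2$ norms of the three curls are at most $c\|E_d\|$.*

*Proof.* The memberships are [21, Proposition 4.3]. Its proof only tests (9) with gradients and does not use quasi-uniformity.

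Put $X_h=\bar E_h-\nabla\chi_h$. Testing (9) with $\bar p_h$ and $X_h$ gives

$$\|X_h\|_\epsilon^2+\kappa\|\bar u_h\|_\epsilon^2=(\epsilon(E_d-\nabla\chi_h),X_h),\qquad\|\mu^{-1/2}\operatorname{curl}X_h\|^2\le(\epsilon\bar u_h,X_h), \tag{10}$$

and $\|\mu^{-1/2}\operatorname{curl}\bar p_h\|^2\le(\epsilon(\bar E_h-E_d),\bar p_h)$. Since $\nabla\chi_h$ is the $\epsilon$-orthogonal projection of $E_d$ onto $\nabla\Theta_h$, we have $\|E_d-\nabla\chi_h\|_\epsilon\le\|E_d\|_\epsilon$. The bounds follow. ∎

## 3. Mathematical analysis.

Fix a triangulation of the polyhedral set $\Sigma$. Let $S$ be the union of its closed edges, and put $d=\operatorname{dist}(\cdot,S)$. For bounded $t$ we have $|\{d\le t\}|\le ct^2$. Thus $d^{2\beta-2}$ is locally integrable for each $\beta\in(0,1)$. Splitting the integral at $d=|U|^{1/2}$ gives

$$\int_Ud^{2\beta-2}\,dx\le c(\beta)|U|^\beta\qquad\text{for measurable }U\subset\Omega. \tag{11}$$

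Call an open ball *flat* if it misses $S$ and meets at most one triangle of $\Sigma$. Inside a flat ball, $\Sigma$ is either empty or coincides with a plane $P$. Each side then lies in one $\Omega_i$ or outside $\Omega$.

Two distinct triangles $F,F'$ meet only in $S$, so $d\le c(\operatorname{dist}(\cdot,F)+\operatorname{dist}(\cdot,F'))$ on bounded sets. Hence there is $c_0\in(0,1/10]$ such that $B(x,c_0d(x))$ is flat whenever $x\notin S$ and $\operatorname{dist}(x,\Omega)\le\operatorname{diam}\Omega$.

We use the following *Whitney covering*. Let $t$ be a 1-Lipschitz function with a positive lower bound on a bounded set $A$, and let $0<\tau\le1/10$. Apply Vitali's lemma to the balls $B(x,\tau t(x)/40)$, $x\in A$. This yields finitely many points $x_j\in A$, with radii $r_j=\tau t(x_j)/4$, such that the balls $B(x_j,r_j/2)$ cover $A$ and the balls $B(x_j,4r_j)$ have uniformly bounded overlap. On the latter balls $t$ is comparable to $r_j/\tau$. Therefore

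$$\sum_jr_j^k\le c(k,\tau)\int_{\bigcup_jB(x_j,4r_j)}t^{k-3}\,dx. \tag{12}$$

The only global regularity result we need is the embedding $V\hookrightarrow H^\alpha(\Omega)^3$ for some $\alpha\in(0,1/2)$, which holds for piecewise Lipschitz $\epsilon$ [6, 15]. As $\Gamma$ is connected, it combines with the Poincaré–Friedrichs inequality [21, (6)] to give

$$\|y\|_{H^\alpha(\Omega)}\le c\big(\|\operatorname{curl}y\|+\|\operatorname{div}(\epsilon y)\|\big)\qquad\forall y\in V. \tag{13}$$

From now on, $\beta:=\alpha/2$.

In flat balls there is full piecewise regularity. This is classical (cf. [20]), and we give the proof to keep track of the constant.

**LEMMA 3.1.** *Let $y\in V$ vanish outside a compact subset of a flat ball. Then $y$ is of class $H^1$ on each side of $P$, and on the whole ball if the ball misses $\Sigma$. With $c$ depending only on $\underline\epsilon$ and $\overline\epsilon$,*

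$$\|\nabla y\|\le c\big(\|\operatorname{curl}y\|+\|\operatorname{div}(\epsilon y)\|+L\|y\|\big).$$

*Moreover, for $t>0$ and $a\in\mathbb R^3$,*

$$\|y\|^2_{\{\operatorname{dist}(\cdot,P)\le t\}}\le2t\|y\|\|\nabla y\|,\qquad\|y(\cdot+a)-y\|_{L^1(\mathbb R^3)}\le2|a|\,\|\nabla y\|_{L^1(\Omega')}. \tag{14}$$

*Proof.* Let $P=\{x_3=0\}$, choosing any plane if the ball misses $\Sigma$. Extend $\epsilon$ from each side to the corresponding half-space, keeping its bounds and Lipschitz constant. If the ball misses $\Sigma$, use one extension to $\mathbb R^3$. If one side lies outside $\Omega$, reflect $y_1,y_2$ oddly and $y_3,\epsilon$ evenly. In every case we may assume $y\in H(\operatorname{curl};\mathbb R^3)$ and $f=\operatorname{div}(\epsilon y)\in L^2(\mathbb R^3)$.

Let $y=w+\nabla q$ be the Helmholtz decomposition in $\mathbb R^3$, so that $\|\nabla w\|=\|\operatorname{curl}y\|$. Let $\partial^\tau$ be a difference quotient parallel to $P$. Then $\|\partial^{-\tau}\partial^\tau q\|\le\|\nabla\partial^\tau q\|\le\|\partial^\tau y\|$, and

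$$(\partial^\tau(\epsilon y),\nabla\partial^\tau q)=(f,\partial^{-\tau}\partial^\tau q),\qquad\|\partial^\tau(\epsilon y)-\epsilon\,\partial^\tau y\|\le L\|y\|.$$

It follows that

$$\underline\epsilon\|\partial^\tau y\|^2\le(\epsilon\,\partial^\tau y,\partial^\tau w+\nabla\partial^\tau q)\le\big(\overline\epsilon\|\operatorname{curl}y\|+\|f\|+L\|y\|\big)\|\partial^\tau y\|.$$

This bounds the tangential derivatives. The derivatives $\partial_3y_1$, $\partial_3y_2$, and $\partial_3(\epsilon y_3)$ are then obtained from $\operatorname{curl}y$ and $f$.

Integrating $\partial_3|y|^2$ along half-lines normal to $P$ gives the first inequality in (14). Integrating $\partial_3y$ along them bounds the $L^1(P)$ norm of the jump of $y$ by $\|\nabla y\|_{L^1(\Omega')}$. Hence $|Dy|(\mathbb R^3)\le2\|\nabla y\|_{L^1(\Omega')}$, which gives the second inequality. ∎

Multiplying by cutoff functions shows in particular that $V\subset H^1_{\rm loc}(\Omega')^3$.

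## 4. Finite element method.

We work with arbitrary fields in $Z_h(g)$ and return to the optimal triple in Corollary 4.10.

### 4.1. A translation estimate.

The first lemma is the usual Hodge mapping estimate, together with a weighted bound that follows from it.

**LEMMA 4.1.** *Every $z_h\in Z_h(g)$ can be written as $z_h=y+\nabla\phi$, where $y\in V$, $\operatorname{div}(\epsilon y)=g$, and $\phi\in H_0^1(\Omega)$. It holds that*

$$\|\nabla\phi\|\le ch^\alpha M,\qquad\|(d+h)^{-\beta}z_h\|\le cM. \tag{15}$$

*Proof.* Define $\phi$ by $(\epsilon\nabla\phi,\nabla\psi)=(\epsilon z_h,\nabla\psi)+(g,\psi)$ for all $\psi\in H^1_0(\Omega)$, and put $y=z_h-\nabla\phi$. By (13), $\|y\|_{H^\alpha(\Omega)}\le cM$. Since $\nabla\phi$ is $\epsilon$-orthogonal to $\nabla\Theta_h$, (7) yields

$$\|\nabla\phi\|\le c\|(1-\Pi_h)z_h\|+c\|(1-\Pi_h)y\|\le chM+ch^\alpha M.$$

We have $H^\alpha(\Omega)\hookrightarrow L^q(\Omega)$ for $1/q=1/2-\alpha/3$, and $d^{-\beta}\in L^{3/\alpha}(\Omega)$. Hence $\|d^{-\beta}y\|\le cM$. Also $h^{-\beta}\|\nabla\phi\|\le cM$, and (15) follows. ∎

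The next lemma is a local version in which $\alpha$ does not appear. We write $B_r=B(x_0,r)$ and

$$N(v,g;B_r):=\|v\|_{B_{3r}}+r\|\operatorname{curl}v\|_{B_{3r}}+r\|g\|_{B_{3r}}.$$

**LEMMA 4.2.** *Let $B_{4r}$ be flat and $h\le r$. Let $v_h\in\mathcal{ND}_h$; if $B_{4r}\subset\Omega$, we also allow $v_h\in\widetilde{\mathcal{ND}}_h$. Suppose that $g\in L^2(\Omega)$ and*

$$(\epsilon v_h,\nabla\psi_h)+(g,\psi_h)=0\qquad\text{for all }\psi_h\in\Theta_h\text{ vanishing outside }B_{3r}. \tag{16}$$

*Set $\theta=1$ if $B_{4r}$ misses $\Sigma$ or the mesh is fitted, and $\theta=1/2$ otherwise. Then there are $y\in V$, supported in $B_{3r}$, and $e\in L^2(\Omega)^3$ such that $v_h=y+e$ and $\operatorname{div}(\epsilon y)=g$ in $B_r\cap\Omega$. With $N=N(v_h,g;B_r)$, they satisfy*

$$\|y\|+r\|\nabla y\|\le cN,\qquad\|e\|\le c\,(h/r)^\theta N. \tag{17}$$

*The constant depends only on $\underline\epsilon$, $\overline\epsilon$, $\varrho$, and an upper bound for $rL$.*

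*Proof.* Choose $\omega\in C_c^\infty(B_{2r})$ equal to $1$ on $B_r$, and $\eta\in C_c^\infty(B_{3r})$ equal to $1$ on $B_{2r}$, with derivatives of order $k\le2$ bounded by $cr^{-k}$. The Hölder and Sobolev inequalities give

$$\|\psi\|_{B_{4r}}\le cr\|\psi\|_{L^6(\mathbb R^3)}\le cr\|\nabla\psi\|\qquad\forall\psi\in H_0^1(\Omega). \tag{18}$$

Thus multiplication by $\omega$ or $\eta$ is uniformly bounded in the norm $\|\nabla\cdot\|$. Put $\mathcal R(\psi)=(\epsilon v_h,\nabla\psi)+(g,\psi)$. By (18), $|\mathcal R(\psi)|\le cN\|\nabla\psi\|$ whenever $\psi\in H_0^1(\Omega)$ vanishes outside $B_{3r}$.

Define $\phi\in H^1_0(\Omega)$ by

$$(\epsilon\nabla\phi,\nabla\psi)=\mathcal R(\omega\psi)\qquad\forall\psi\in H_0^1(\Omega).$$

Then $\|\nabla\phi\|\le cN$. The field $y_0=\omega v_h-\nabla\phi\in H_0(\operatorname{curl})$ satisfies

$$\operatorname{curl}y_0=\omega\operatorname{curl}v_h+\nabla\omega\times v_h,\qquad\operatorname{div}(\epsilon y_0)=\omega g+\epsilon v_h\cdot\nabla\omega.$$

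Set $y=\eta y_0$ and $e=\nabla\phi$. The asserted identities hold in $B_r\cap\Omega$, and Lemma 3.1 gives the first bound in (17).

For the second bound, put $N_\theta=(h/r)^\theta N$ and note that

$$\nabla(\eta\phi)=\omega v_h+\phi\nabla\eta-y.$$

The Poincaré inequality on the elements, the bound $|\nabla_hv_h|\le|\operatorname{curl}v_h|$, and (18) give

$$\|(1-\Pi_h)(\omega v_h+\phi\nabla\eta)\|\le c(h/r)N.$$

The elements meeting the support of $y$ lie in $B_{4r}$. Those not cut by $P$ contribute at most $ch\|\nabla y\|\le c(h/r)N$ to $\|(1-\Pi_h)y\|$. Cut elements occur only if $\theta=1/2$, and by (14) they contribute at most $c(h/r)^{1/2}N$. Hence (7) provides $\phi_h\in\Theta_h$ with

$$\|\nabla(\eta\phi-\phi_h)\|\le cN_\theta,\qquad\|\nabla\phi_h\|\le c(\|\nabla\phi\|+N_\theta). \tag{19}$$

Since $\phi_h$ is affine on each element, the interpolation estimate and (18) yield

$$\|\nabla(\omega\phi_h-\mathcal I_h(\omega\phi_h))\|\le ch\big(r^{-2}\|\phi_h\|_{B_{2r}}+r^{-1}\|\nabla\phi_h\|\big)\le c(h/r)\|\nabla\phi_h\|.$$

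The function $\mathcal I_h(\omega\phi_h)$ is admissible in (16). Using $\omega\eta=\omega$ and (19), we obtain

$$\begin{aligned}
\|\nabla\phi\|_\epsilon^2=\mathcal R(\omega\eta\phi)&=(\epsilon\nabla\phi,\nabla(\eta\phi-\phi_h))+\mathcal R\big(\omega\phi_h-\mathcal I_h(\omega\phi_h)\big)\\
&\le cN_\theta(\|\nabla\phi\|+N_\theta).
\end{aligned}$$

Therefore $\|\nabla\phi\|\le cN_\theta$. ∎

**THEOREM 4.3.** *On shape-regular meshes, fitted or not, every $z_h\in Z_h(g)$ satisfies*

$$\|z_h(\cdot+a)-z_h\|_{L^1(\mathbb R^3)}\le c\,(|a|+h)\,M\qquad\forall a\in\mathbb R^3. \tag{20}$$

*Proof.* By subdividing $a$, we may assume $|a|\le h$. Put
$$J(U)=\int_U|z_h(x+a)-z_h(x)|\,dx.$$
Suppose that Lemma 4.2 applies with $r\ge2h$ to a field $v_h$ that differs from $z_h$ by a constant on $B_r$. Then (14) and (17) give

$$J(U)\le c\big(hr^{1/2}+|U|^{1/2}(h/r)^\theta\big)N\qquad\text{for }U\subset B_{r/2}. \tag{21}$$

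*Step 1: one flat ball.* Let $B_{4R}$ be flat, with $2h\le R\le\operatorname{diam}\Omega$, and let $N=N(z_h,g;B_R)$. We claim that

$$J(B_{R/2})\le chR^{1/2}N. \tag{22}$$

If $B_{4R}$ misses $\Sigma$, this is (21). Otherwise put $t=\operatorname{dist}(\cdot,P)$, and write $z_h=y+e$ on $B_R$ by Lemma 4.2. The layer $B_{R/2}\cap\{t\le80h\}$ has measure at most $chR^2$, so (21) gives the required bound for it.

Take a Whitney covering of $A=B_{R/2}\cap\{t>80h\}$ with $\tau=1/10$. Then $r_j\ge2h$. Since $t\le9R/2$ on $A$, we have $B(x_j,4r_j)\subset B_R\setminus P$. Balls outside $\Omega$ do not contribute to $J$.

For each remaining ball, let $m_j$ be the mean of $y$ on $B^j=B(x_j,3r_j)$. The field $z_h-m_j$ satisfies (16) on this ball with density $g-m_j\cdot\nabla\epsilon$. Set
$$G=|\nabla y|+|y|+|\operatorname{curl}z_h|+|g|.$$
The Poincaré inequality gives

$$N\big(z_h-m_j,\,g-m_j\cdot\nabla\epsilon;\,B(x_j,r_j)\big)\le\|e\|_{B^j}+cr_j\|G\|_{B^j}.$$

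On these balls (21) holds with $\theta=1$. By the Cauchy–Schwarz inequality and bounded overlap,

$$J(A)\le ch\Big(\sum_jr_j\Big)^{1/2}\|e\|+ch\Big(\sum_jr_j^3\Big)^{1/2}\|G\|_{B_R}.$$

From (12) we have
$$\sum_jr_j\le c\int_{B_R\cap\{t>h\}}t^{-2}\,dx\le cR^2/h,\qquad\sum_jr_j^3\le cR^3.$$
From (17) we have $\|e\|\le c(h/R)^{1/2}N$ and $\|G\|_{B_R}\le cN/R$. This proves (22).

*Step 2: summation.* Take a Whitney covering of

$$A_0=\{x\mid\operatorname{dist}(x,\Omega)\le h,\ d(x)>8h/c_0\}$$

with $t=d$ and $\tau=c_0$, and denote its radii by $R_j$. The balls $B(x_j,4R_j)$ are flat, $R_j\ge2h$, and $d+h$ is comparable to $R_j$ on them. Let $N_j=N(z_h,g;B(x_j,R_j))$. By (15) and bounded overlap,

$$\sum_jR_j^{-2\beta}N_j^2\le cM^2. \tag{23}$$

By (12) and the local integrability of $d^{2\beta-2}$, we have $\sum_jR_j^{1+2\beta}\le c$. Now (22) yields

$$J(A_0)\le ch\sum_jR_j^{1/2}N_j\le chM.$$

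The tube $\{d\le8h/c_0\}$ has measure at most $ch^2$, so it contributes at most $ch\|z_h\|\le chM$. The integrand of $J$ vanishes outside these two sets. ∎

### 4.2. Error estimates for the Gauss law.

**THEOREM 4.4.** *Let $z_h\in Z_h(g)$.*

(i) *On shape-regular meshes, $\|Q_h\|_{\rm KR}\le chM$.*

(ii) *On quasi-uniform meshes, $\|z_h\|_{BV(\Omega)}+|Q_h|(\Omega)\le cM$. For $0<s\le1$ and $\psi\in C^{0,s}(\overline\Omega)$ vanishing on $\Gamma$,*

$$\Big|\int_\Omega\psi\,dQ_h\Big|\le h^s[\psi]_{C^{0,s}}\,|Q_h|(\Omega). \tag{24}$$

(iii) *On fitted quasi-uniform meshes, $|Q_h|(A)\le cM|A_h|^{\beta/2}$ for every Borel set $A\subset\Omega$, where $A_h$ is the union of the elements meeting $A$.*

*Proof.* Let $\tilde z$ be the mollification of $z_h$ at scale $h$. The gradient of the mollifier has mean zero, so (20) and (15) imply

$$\|z_h-\tilde z\|_{L^1(\Omega)}\le chM,\qquad\|\tilde z\|_{W^{1,1}(\Omega)}\le cM. \tag{25}$$

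(i) Let $\psi$ be admissible in (4), and put $\zeta=\psi-\mathcal I_h\psi$. Then $|\zeta|\le h$ and $|\nabla\zeta|\le c$. Since $Q_h$ annihilates $\Theta_h$,

$$\int_\Omega\psi\,dQ_h=-(\epsilon(z_h-\tilde z),\nabla\zeta)-(\epsilon\tilde z,\nabla\zeta)-(g,\zeta).$$

The first and third terms are bounded by $chM$. In the second, integrate by parts on each $\Omega_i$ and use the trace map $W^{1,1}(\Omega_i)\to L^1(\partial\Omega_i)$. This bounds it by $ch\|\tilde z\|_{W^{1,1}(\Omega)}\le chM$.

(ii) The fields $z_h$ and $z_h-\tilde z$ have the same jumps. By (8) and (25),

$$\sum_F\int_F|j_F|\le c\int_\Omega\big(h^{-1}|z_h-\tilde z|+|\nabla\tilde z|+|\operatorname{curl}z_h|\big)\,dx\le cM.$$

In view of (6), $\|z_h\|_{BV(\Omega)}\le cM$. Multiplication by $\epsilon$ is bounded on $BV(\Omega)$, by the trace theorem in $BV(\Omega_i)$. Hence $|Q_h|(\Omega)\le cM$. Replacing $\psi$ by $\psi-\mathcal I_h\psi$ proves (24).

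(iii) Use the covering from Step 2 of the preceding proof. Lemma 4.2 gives $z_h=y_j+e_j$ on $B(x_j,R_j)$, now with $\theta=1$. Define

$$H=\sum_j1_{B(x_j,R_j)}\big(h^{-1}|e_j|+|\nabla y_j|\big)+h^{-1}|z_h|\,1_{\{d\le9h/c_0\}}+|z_h|+|\operatorname{curl}z_h|+|g|.$$

By (15), (17), and (23), $\|(d+h)^{1-\beta}H\|\le cM$.

Inside the elements, $Q_h$ has density $z_h\cdot\nabla\epsilon-g$, which is bounded by $cH$. On a face $F=T\cap T'$, its density is the normal jump of $\epsilon z_h$. If $F$ meets $B(x_j,R_j/2)$, then $T\cup T'\subset B(x_j,R_j)$, and $\epsilon y_j$ has no normal jump. Applying (8) to $z_h-y_j$ gives
$$|Q_h|(F\cap\Omega)\le c\int_{T\cup T'}H\,dx.$$
Any other face lies in $\{d\le8h/c_0\}$, and the same bound follows by applying (8) to $z_h$. Summing and using (11), we obtain

$$|Q_h|(A)\le c\int_{A_h}H\,dx\le cM\Big(\int_{A_h}d^{2\beta-2}\,dx\Big)^{1/2}\le cM|A_h|^{\beta/2}.\qquad∎$$

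For a Lipschitz domain $\mathcal D\subset\Omega$, the Gauss–Green formula with inner traces reads

$$Q_h(\mathcal D)=\int_{\partial\mathcal D}\epsilon z_h\cdot n\,d\mathcal H^2-\int_{\mathcal D}g\,dx.$$

Thus $Q_h(\mathcal D)$ is the error in the integral form of the Gauss law.

**COROLLARY 4.5.** *Let $z_h\in Z_h(g)$, and let $\mathcal D\subset\Omega$ be a Lipschitz domain. On fitted quasi-uniform meshes,*
$$|Q_h(\mathcal D)|\le c(\mathcal D)\,h^{\beta/2}M.$$
*On all shape-regular meshes, with $Y=\{a\in\mathbb R^3\mid\mathcal D+a\subset\Omega\}$,*

$$\int_Y|Q_h(\mathcal D+a)|\,da\le c\,\mathcal H^2(\partial\mathcal D)\,hM.$$

*Proof.* The function $\mathcal I_h1_{\mathcal D}$ belongs to $\Theta_h$ and takes values in $[0,1]$. It equals $1_{\mathcal D}$ on every element missing $\partial\mathcal D$. Hence $|Q_h(\mathcal D)|\le|Q_h|(A)$ for $A=\{x\in\Omega\mid\operatorname{dist}(x,\partial\mathcal D)\le h\}$. Since $|A_h|\le c(\mathcal D)h$, Theorem 4.4(iii) gives the first bound.

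For the second, put
$$\psi(x)=\int_Y\operatorname{sign}\big(Q_h(\mathcal D+a)\big)\,1_{\mathcal D}(x-a)\,da.$$
This function vanishes outside $\Omega$, and $|\nabla\psi|\le\mathcal H^2(\partial\mathcal D)$. By Fubini's theorem, the integral to be estimated equals $\int\psi\,dQ_h$. Now apply Theorem 4.4(i). ∎

### 4.3. Asymptotics of the spurious charge.

In this subsection the meshes are quasi-uniform.

**LEMMA 4.6.** *Let $B_{4r}=B(x_0,4r)\subset\Omega'$, with $2h\le r$ and $8rL\le\underline\epsilon$. If $v_h\in\widetilde{\mathcal{ND}}_h$ and $g$ satisfy* (16), *then*

$$|\operatorname{div}v_h|(B_{r/2})\le c_*r^{1/2}N\big(v_h,g/\epsilon(x_0);B_r\big).$$

*Proof.* Extend $\epsilon/\epsilon(x_0)$ from $B_{4r}$ to a function on $\Omega$ with values in $[1/2,3/2]$ and Lipschitz constant at most $1/(8r)$. Condition (16) holds for this coefficient with density $g/\epsilon(x_0)$. Lemma 4.2 therefore applies with $\theta=1$ and a constant depending only on $\varrho$. The resulting field $y$ has no jumps. By (6) and (8),

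$$|\operatorname{div}v_h|(B_{r/2})\le c_*\int_{B_r}\big(h^{-1}|e|+|\nabla y|+|\operatorname{curl}v_h|\big)\,dx.$$

The Cauchy–Schwarz inequality and (17) finish the proof. ∎

Now fix $g\in L^2(\Omega)$ and suppose that

$$z_h\in Z_h(g),\qquad z_h\to z\ \text{ in }H(\operatorname{curl})\ \text{ as }h\to0. \tag{26}$$

Then $z\in V$ and $\operatorname{div}(\epsilon z)=g$. Let $\sigma_h$ be the restriction of the measure $|\operatorname{div}z_h|$ to $\Omega'$. In $\Omega'$,

$$|Q_h|=|f_h|\,dx+\epsilon\,\sigma_h,\qquad f_h:=z_h\cdot\nabla\epsilon-g\ \to\ -\epsilon\operatorname{div}z\quad\text{in }L^2(\Omega'). \tag{27}$$

The measures $\sigma_h$ are bounded by Theorem 4.4(ii). Hence every sequence $h\to0$ has a subsequence along which they converge weak-* in $\Omega'$.

**PROPOSITION 4.7.** *Under* (26), *every such limit has the form $\sigma=w\,dx$, with*

$$|\nabla^{\rm s}z|_1\le w\le c_*|\nabla^{\rm s}z|_1\qquad\text{a.e. in }\Omega'.$$

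*If the meshes are fitted, then along the same subsequence*

$$|Q_h|(\Omega)\to\int_{\Omega'}\epsilon\,(w+|\operatorname{div}z|)\,dx. \tag{28}$$

*Proof.* Take a ball as in Lemma 4.6 and a rigid motion $m$. Then $\operatorname{div}(z_h-m)=\operatorname{div}z_h$. The field $z_h-m$ satisfies (16) with density $g-m\cdot\nabla\epsilon=\operatorname{div}(\epsilon(z-m))$. Passing to the limit in Lemma 4.6 gives

$$\sigma(B_{r/2})\le c_*r^{1/2}\big(\|z-m\|_{B_{3r}}+r\|\nabla(z-m)\|_{B_{3r}}\big).$$

Choose $m$ by Korn's inequality on $B_{3r}$. Then

$$\frac{\sigma(B(x_0,r/2))}{|B_{r/2}|}\le c_*\Big(\frac1{|B_{3r}|}\int_{B(x_0,3r)}|\nabla^{\rm s}z|^2\,dx\Big)^{1/2}.$$

Regard both sides as functions of $x_0$, and let $r\to0$. The left side converges to $\sigma$ in distributions, and the right side converges to $c_*|\nabla^{\rm s}z|$ in $L^2_{\rm loc}(\Omega')$. This proves absolute continuity and the upper bound.

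Next, let $A$ be a symmetric matrix of spectral norm at most $1$, and let $0\le\psi\in C_c^\infty(\Omega')$. By (6),

$$\int\psi\,A:dDz_h=\sum_F\int_F\psi\,j_F\,(n_F\cdot An_F)\le\int\psi\,d\sigma_h.$$

In the limit, $A:\nabla^{\rm s}z\le w$ a.e. Taking the supremum over a countable dense set of such $A$ gives the lower bound.

Finally, on fitted meshes, Theorem 4.4(iii) gives

$$\limsup_{h\to0}|Q_h|\big(\{x\in\Omega\mid\operatorname{dist}(x,\Sigma)<t\}\big)=O(t^{\beta/2})\qquad\text{as }t\to0.$$

Thus no mass accumulates at $\Sigma$, and (28) follows from (27). ∎

**THEOREM 4.8.** *Let the meshes be quasi-uniform, and assume* (26). *Then the integral $I(z)$ in* (5) *is finite, and*

$$\liminf_{h\to0}|Q_h|(\Omega)\ge I(z),\qquad\liminf_{h\to0}h^{-1}\|Q_h\|_{\rm KR}\ge c_*^{-1}I(z).$$

*If the meshes are also fitted, then*

$$\limsup_{h\to0}h^{-1}\|Q_h\|_{\rm KR}\le\limsup_{h\to0}|Q_h|(\Omega)\le c_*I(z).$$

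*Proof.* Applying Proposition 4.7 to subsequences gives, for every open $U\Subset\Omega'$,

$$\liminf_{h\to0}\int_U\epsilon\,d\sigma_h\ge\int_U\epsilon|\nabla^{\rm s}z|_1\,dx. \tag{29}$$

Together with (27), this proves the first lower bound. Theorem 4.4(ii) then shows that $I(z)<\infty$. The upper bounds follow from (24), Proposition 4.7, and $|\operatorname{div}z|\le|\nabla^{\rm s}z|_1$.

For the second lower bound, fix $U$ and let $h$ be small. Consider the faces $F$ that meet $U$ and have $j_F\not\equiv0$. Let $x_1,x_2,x_3$ be the vertices of $F$, with hat functions $\lambda_1,\lambda_2,\lambda_3$, and set

$$b_F=\lambda_1\lambda_2\lambda_3\sum_{k=1}^3\frac{j_F(x_k)}{\|j_F\|_{L^\infty(F)}}\,\lambda_k.$$

Subtract multiples of the quartic element bubbles from $h\sum_Fb_F$ so that the result $\psi$ has mean zero on every element. Then $\psi$ vanishes near $\Sigma$, $|\psi|\le c_*h$, and $|\nabla\psi|\le c_*$.

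On each selected face, $\psi=h\lambda_1\lambda_2\lambda_3\,j_F/\|j_F\|_{L^\infty(F)}$, and $\psi$ vanishes on all other faces. For small $h$ we have $\max_F\epsilon\le2\min_F\epsilon$. Equivalence of norms for affine functions on a triangle now yields

$$\int\psi\,dQ_h\ge c_*^{-1}h\int_U\epsilon\,d\sigma_h-c_*h\,\|(1-\Pi_h)f_h\|_{L^1(\Omega)}.$$

The last norm tends to zero by (27). Divide by $h$, apply (29), and let $U$ exhaust $\Omega'$. ∎

The *Kuhn mesh* of grid size $k$ is cut out by the planes $x_i\in k\mathbb Z$ and $x_i-x_j\in k\mathbb Z$. It divides each grid cube into six tetrahedra. For a symmetric $3\times3$ matrix $A$, define

$$\Lambda(A)=\sum_i\Big|\sum_jA_{ij}\Big|+2\sum_{i<j}|A_{ij}|+|\operatorname{tr}A|.$$

**THEOREM 4.9.** *Let $\epsilon$ be constant on each $\Omega_i$. Let $\mathcal T_h$ be Kuhn meshes for which every $\overline\Omega_i$ is a union of grid cubes. Under* (26),

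$$\lim_{h\to0}|Q_h|(\Omega)=\int_{\Omega'}\epsilon\,\Lambda(\nabla^{\rm s}z)\,dx.$$

*Proof.* The six families of planes have unit normals $n=\nabla x_i$ and $n=\nabla(x_i-x_j)/\sqrt2$, $i<j$. Every symmetric $A$ has a unique expansion $A=\sum_nc_n(A)\,n\otimes n$. The coefficients are $\sum_jA_{ij}$ for the first type of normal and $-2A_{ij}$ for the second. By (28), it suffices to show that every limit density equals $w=\sum_n|c_n(\nabla^{\rm s}z)|$.

Let $s_n$ be the spacing of the planes with normal $n$, and set

$$v_{n,h}(x)=s_n\lfloor n\cdot x/s_n\rfloor\,n.$$

This field belongs to $\widetilde{\mathcal{ND}}_h$, is curl-free, and converges uniformly to $(n\otimes n)x$. Its divergence is a nonnegative, $k\mathbb Z^3$-periodic measure of mean density $1$, carried by these planes. The hat functions of the infinite mesh are translates of one another and sum to $1$. Consequently,

$$\int\psi_h\,d(\operatorname{div}v_{n,h})=\int\psi_h\,dx\qquad\forall\psi_h\in\Theta_h. \tag{30}$$

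Let $x_0\in\Omega'$ be a Lebesgue point of $w$ and an $L^2$-Lebesgue point of $\nabla z$, and put $A=\nabla^{\rm s}z(x_0)$. For small $r$, let $\ell$ be the affine field with gradient $\nabla z(x_0)$ and the same mean as $z$ on $B_{3r}$. Write $\ell(x)=m(x)+Ax$ with a rigid motion $m$, and set
$$\ell_h=m+\sum_nc_n(A)\,v_{n,h}.$$

By (30), $z_h-\ell_h$ satisfies (16) with density $\epsilon\operatorname{div}(z-\ell)$. Lemma 4.6 and the Poincaré inequality give

$$\limsup_{h\to0}|\operatorname{div}(z_h-\ell_h)|(B_{r/2})\le c_*r^{3/2}\|\nabla z-\nabla z(x_0)\|_{B_{3r}}=o(r^3).$$

The six measures $\operatorname{div}v_{n,h}$ are mutually singular, so $|\operatorname{div}\ell_h|(B_{r/2})\to\sum_n|c_n(A)|\,|B_{r/2}|$. Along the subsequence we also have $\sigma_h(B_{r/2})\to\int_{B_{r/2}}w\,dx$. Dividing by $|B_{r/2}|$ and letting $r\to0$ gives $w(x_0)=\sum_n|c_n(A)|$. ∎

We now apply these results to the control problem. Let $(\bar u,\bar E,\bar p)$ be the optimal triple of (P).

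**COROLLARY 4.10.** *Let $(z_h,g,z)$ be any of $(\bar u_h,0,\bar u)$, $(\bar E_h,\rho,\bar E)$, and $(\bar p_h,0,\bar p)$. Theorems* 4.3 *and* 4.4 *and Corollary* 4.5 *hold under their respective mesh hypotheses with $M$ replaced by $\|E_d\|+\|\rho\|$, uniformly in $\gamma>0$. If the meshes are quasi-uniform and $\gamma=\gamma(h)\to0$, then* (26) *holds, so Theorems* 4.8 *and* 4.9 *apply under their remaining hypotheses.*

*Proof.* The first assertion follows from Lemma 2.2. The second follows from [21, Theorem 4.5], which states that in this situation the discrete triple converges to $(\bar u,\bar E,\bar p)$ in $H(\operatorname{curl})$. ∎

*Remark* 4.11. We have $I(z)=0$ only if $z$ is a rigid motion in each material. If there is only one material, the boundary condition then forces $z=0$. Apart from these cases, $\|Q_h\|_{\rm KR}$ is of exact order $h$ under (26) on every quasi-uniform family, and the total spurious charge stays bounded away from zero. We do not know whether Theorem 4.4(ii) extends to all shape-regular meshes, and we do not claim that the exponent $\beta/2$ is sharp.

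## 5. Examples.

### 5.1. A smooth optimal solution.

Take the data of [21, section 5.1], where $\Omega=(0,1)^3$, $\epsilon=\mu=\kappa=1$, $\rho=0$, and the optimal control is

$$\bar u=2\pi^2(\sin\pi x_2\sin\pi x_3,\,0,\,0).$$

Up to symmetry, the nonzero entries of $A=\nabla^{\rm s}\bar u$ are
$$A_{12}=\pi^3\cos\pi x_2\sin\pi x_3,\qquad A_{13}=\pi^3\sin\pi x_2\cos\pi x_3.$$
Hence $\Lambda(A)=\pi^3|\sin\pi(x_2+x_3)|+3|A_{12}|+3|A_{13}|$. On Kuhn meshes, and for any choice $\gamma(h)\to0$, Theorem 4.9 gives

$$\lim_{h\to0}|\operatorname{div}\bar u_h|(\Omega)=2\pi^2+24\pi.$$

### 5.2. A singular optimal solution.

We use Kellogg's checkerboard singularity [16]. Let $\Omega=(-1,1)^3$, $\mu=\kappa=1$, and $\lambda\in(0,1)$. Set $\epsilon=\cot^2(\lambda\pi/4)$ where $x_1x_2>0$, and $\epsilon=1$ elsewhere. In polar coordinates $(r,\varphi)$ of the $(x_1,x_2)$-plane, define

$$\xi=r^\lambda\begin{cases}\sin(\lambda\pi/4)\cos\big(\lambda(\varphi-\pi/4)\big),&0\le\varphi\le\pi/2,\\ \cos(\lambda\pi/4)\sin\big(\lambda(3\pi/4-\varphi)\big),&\pi/2\le\varphi\le\pi,\end{cases}$$

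and extend it by $\xi(r,\varphi+\pi)=-\xi(r,\varphi)$. The function $\xi$ is harmonic in each quadrant, and both $\xi$ and $\epsilon\,\partial_\varphi\xi$ are continuous. Thus $\operatorname{div}(\epsilon\nabla\xi)=0$.

Choose $\zeta\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and put

$$\chi=\zeta(r)\zeta(x_3)\,\xi,\qquad E_d=\nabla\chi,\qquad\rho=\operatorname{div}(\epsilon\nabla\chi)\in L^\infty(\Omega).$$

The solution of (P) is $\bar u=0$, $\bar E=\nabla\chi$. The discrete state belonging to the control $\bar u$ is $\nabla\chi_h\in Z_h(\rho)$.

**PROPOSITION 5.1.** *For these data, let the meshes be quasi-uniform, and let $s\in(1/2,1]$. There is $c>0$ such that, for all sufficiently small $h$ and all $\gamma>0$,*

$$\|\operatorname{div}(\epsilon\bar E_h)-\rho\|_{H^{-s}(\Omega)}\ge c\,h^{s+\lambda-1},\qquad\|\nabla\chi_h-\bar E\|_{L^1(\Omega)}\ge c\,h^{2\lambda}.$$

*Proof.* Put $\psi=\chi-\chi_h$ and $\nu_h=\|\nabla\psi\|_\epsilon$. At least $1/(2h)$ elements meet the segment $\{r=0,\ |x_3|\le1/4\}$, and $\chi=\xi$ on them when $h\le1/4$. Each contains a ball of radius $h/(2\varrho\vartheta)$ whose center is within distance $h$ of the axis.

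The field $\nabla\xi$ is independent of $x_3$, homogeneous of degree $\lambda-1$, and not constant on any ball. By scaling, and by compactness in the position of the center, its squared $L^2$ distance from the constants on each such ball is at least $ch^{2\lambda+1}$. Summation gives

$$\nu_h\ge ch^\lambda. \tag{31}$$

The field $W=(0,0,\int_{-1}^{x_3}\rho\,dx_3')$ is bounded and has divergence $\rho$. By Galerkin orthogonality,
$$\nu_h^2=-(\rho,\psi)=(W,\nabla\psi)\le c\|\nabla\psi\|_{L^1(\Omega)}.$$
This proves the second assertion.

Now let $X_h=\bar E_h-\nabla\chi_h\in Z_h(0)$ and $b_h=(\epsilon X_h,\nabla\psi)$. By (10), $b_h\ge0$ and $\|\operatorname{curl}X_h\|^2\le cb_h$. Lemma 4.1 with $g=0$ gives $b_h\le ch^\alpha\|\operatorname{curl}X_h\|\,\nu_h$. Hence $b_h\le ch^{2\alpha}\nu_h^2$.

Let $\psi_h\in\Theta_h$ be the Scott–Zhang interpolant of $\psi$ [18]. It satisfies $\|\psi-\psi_h\|+h\|\nabla(\psi-\psi_h)\|\le ch\nu_h$, and therefore $\|\psi-\psi_h\|_{H^s(\Omega)}\le ch^{1-s}\nu_h$. For $Q_h=\operatorname{div}(\epsilon\bar E_h)-\rho$ and small $h$,

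$$\tfrac12\nu_h^2\le\nu_h^2-b_h=\langle Q_h,\psi\rangle=\langle Q_h,\psi-\psi_h\rangle\le ch^{1-s}\nu_h\|Q_h\|_{H^{-s}(\Omega)}.$$

The first assertion follows from (31). ∎

For $\lambda<1-s$, the norm in (3) therefore tends to infinity. For the same discrete optimal states, Corollary 4.10 shows that the total spurious charge is bounded and that $\|Q_h\|_{\rm KR}=O(h)$.
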